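\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}

\title{Optimal control of a thermistor problem with vanishing conductivity and large voltage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steady state of a thermistor is controlled through the boundary heat transfer coefficient, in a Lipschitz domain of dimension $d\ge2$. The conductivity $\sigma$ is nonincreasing and Lipschitz, is $C^1$ where positive, and may vanish above a critical temperature $u_*$. Suppose that $|\sigma'(s)|\int_0^s dt/\sigma(t)\le2$ for $s<u_*$. Then, for Lipschitz boundary potentials of any size and subcritical boundary temperatures, the steady state is shown to be unique and differentiable with respect to the control. An optimal control exists and satisfies the optimality system that Hrynkiv and Koshkin obtained for small potentials. The constant $2$ is sharp for uniqueness. In particular, for $\sigma(s)=(u_*-s)_+^\alpha$ with $\alpha\ge1$, the steady state is unique for all domains and data if and only if $\alpha\ge2$.
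\end{abstract}

\section{Introduction}

A thermistor is a resistor whose conductivity changes strongly with temperature. In the devices used as switches the conductivity collapses near a critical temperature, and it is the Joule heat that brings the body close to that temperature. Switching therefore takes place at large applied voltage, where the thermal and electrical equations are strongly coupled.

In a steady state the temperature $u$ and the electric potential $\varphi$ satisfy
\begin{equation}\label{state}
\begin{gathered}
\nabla\cdot(\sigma(u)\nabla\varphi)=0,\qquad \Delta u+\sigma(u)|\nabla\varphi|^2=0\quad\text{in }\Omega,\\
\partial_\nu u+\beta(u-u_1)=0\ \text{ on }\Gamma_R,\qquad u=u_0\ \text{ on }\Gamma_D,\qquad \varphi=\varphi_0\ \text{ on }\partial\Omega,
\end{gathered}
\end{equation}
where $\nu$ is the outward normal. The control $\beta$ ranges over
$U:=\{\beta\in L^\infty(\Gamma_R):\lambda\le\beta\le\mathcal M\}$, with $0\le\lambda\le\mathcal M<\infty$.
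The following assumptions hold throughout.
\begin{enumerate}
\item $\Omega\subset\R^d$, $d\ge2$, is a bounded connected Lipschitz domain, and $\Gamma_D,\Gamma_R$ form a measurable partition of $\partial\Omega$. Either $\Gamma_D$ has positive surface measure or $\lambda>0$.
\item For some $u_*\in(0,\infty]$ the function $\sigma\in C^1([0,u_*))$ is positive, and $-\mu\le\sigma'\le0$ for a constant $\mu$. If $u_*<\infty$, then $\sigma(s)\to0$ as $s\uparrow u_*$, and $\sigma=0$ on $[u_*,\infty)$. We put $\sigma(s)=\sigma(0)$ for $s<0$.
\item $\varphi_0$ is Lipschitz on $\overline\Omega$. Its size is not restricted.
\item $u_0\in H^1(\Omega)$, $u_1\in L^\infty(\Gamma_R)$, and $0\le u_0,u_1\le m$ for a constant $m<u_*$.
\end{enumerate}
By assumption 2, the function $F(s):=\int_0^s dt/\sigma(t)$ maps $[0,u_*)$ onto $[0,\infty)$.

Control of the steady thermistor through $\beta$ was studied by Hrynkiv, Lenhart and Protopopescu \cite{HLP}, in two dimensions and for uniformly positive $\sigma$. For time dependent problems see \cite{LS,MMR}. The closest work is that of Hrynkiv and Koshkin \cite{HK}, who admit vanishing conductivity and $d>2$. They construct a state with $\sup u<u_*$ and an optimal control, and they derive the optimality system \cite[Theorems 2.1, 4.1, 5.1, 5.2]{HK}. They assume that $\|\varphi_0\|_{W^{1,\infty}}$ is small, and their sensitivity analysis uses this to absorb the coupling terms. Even for small data they leave uniqueness open, because weak solutions reaching $u_*$ are not excluded.

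Uniqueness for small data and uniformly positive $\sigma$ is proved in \cite{HRS}. The uniqueness theorems for large data that we know of concern particular conduction laws, or special boundary conditions that make $u$ a function of $\varphi$; for the latter see \cite{Ci89,CF}. Cimatti has also studied the kernel of the linearized operator \cite{Ci13}, multiple states of thermistors in circuits \cite{Ci11}, and a one-dimensional example of nonuniqueness with a Robin condition \cite{Ci16}.

We show that smallness of the voltage can be replaced by a condition on the material alone:
\begin{equation}\label{S}
|\sigma'(s)|\,F(s)\le2\qquad\text{for }0\le s<u_* .
\end{equation}
Equivalently, $\sigma F^2$ is nondecreasing. Under \eqref{S} the state is unique and its linearization is invertible for all data allowed above (Theorem \ref{unique}). The sensitivity theorem and the optimality system of \cite{HK} then hold at every voltage (Theorems \ref{sens} and \ref{main}). Condition \eqref{S} is satisfied whenever $\rho=\sqrt\sigma$ is convex on $[0,u_*)$, since then
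\[
|\sigma'(s)|F(s)=2\rho(s)|\rho'(s)|\int_0^s\rho^{-2}\le2\rho(s)\int_0^s|\rho'|\rho^{-2}\le2 .
\]
This covers $(u_*-s)_+^\alpha$ for $\alpha\ge2$, as well as $e^{-s}$ and $(1+s)^{-\alpha}$ for $\alpha>0$.

The constant $2$ cannot be increased. If $u_*<\infty$ and $\liminf_{s\uparrow u_*}|\sigma'|F>2$, then uniqueness fails on a suitable smooth domain in every dimension $d\ge2$ (Theorem \ref{sharp}). So the smallness assumption of \cite{HK} cannot simply be deleted, since the control-to-state map need not be single valued. We do not claim that every conductivity violating \eqref{S} leads to nonuniqueness.

Some conclusions do not need \eqref{S}. At every voltage, all weak solutions stay away from $u_*$ and an optimal control exists. The temperature bound comes from the method of Chen \cite{Chen}, as used in \cite{HK}; the addition is a truncation that makes it apply to solutions not known to be subcritical. For small voltage this gives the uniqueness left open in \cite{HK}. We also allow Lipschitz domains, discontinuous boundary temperatures and, when $\lambda>0$, a Robin condition on the whole boundary.

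The main new ingredient is the identity of Lemma \ref{identity}. It compares two solutions along a path joining them, an idea borrowed from uniqueness proofs for harmonic maps \cite{Har}. For $\sigma=e^{-u}$ the equations in \eqref{state} are in fact those of harmonic maps into a hyperbolic plane. For general $\sigma$ we use three conserved fluxes in place of an energy.

The cost is that of \cite{HLP,HK}. Since a control may have several states, we pose the problem as follows:
\begin{equation}\label{OC}
\text{minimize }\ J:=\int_\Omega u+\int_{\Gamma_R}\beta^2\ \text{ over }\beta\in U\text{ and weak solutions }(u,\varphi)\text{ of \eqref{state}.}
\end{equation}
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $C$ for generic constants, and $K:=\|\nabla\varphi_0\|_\infty$. Volume and surface elements are omitted.

\section{Existence and boundedness of weak solutions}

Let $V_D$ consist of the functions in $H^1(\Omega)$ with zero trace on $\Gamma_D$. Assumption 1 gives the Poincar\'e--Friedrichs inequality
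\begin{equation}\label{PF}
\|\zeta\|_{H^1}^2\le C\Big(\|\nabla\zeta\|_2^2+\lambda\int_{\Gamma_R}\zeta^2\Big),\qquad\zeta\in V_D .
\end{equation}
A \emph{weak solution}, or \emph{state}, for $\beta\in U$ is a pair $u\in u_0+V_D$, $\varphi\in\varphi_0+H_0^1(\Omega)$ such that
\begin{align}
\int_\Omega\nabla u\cdot\nabla\zeta+\int_{\Gamma_R}\beta(u-u_1)\zeta&=\int_\Omega\sigma(u)|\nabla\varphi|^2\zeta
&&\forall\,\zeta\in V_D\cap L^\infty(\Omega),\label{heat}\\
\int_\Omega\sigma(u)\nabla\varphi\cdot\nabla\chi&=0&&\forall\,\chi\in H_0^1(\Omega).\label{charge}
\end{align}
If $\varphi$ is bounded, taking $\chi=(\varphi-\varphi_0)\zeta$ turns the right side of \eqref{heat} into
\begin{equation}\label{divform}
\int_\Omega\sigma(u)\nabla\varphi\cdot\big(\zeta\nabla\varphi_0-(\varphi-\varphi_0)\nabla\zeta\big).
\end{equation}
This is the form used in \cite{HRS,HK}, and it is continuous in $\zeta\in V_D$.

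\begin{theorem}\label{exist}
Under assumptions 1--4 every $\beta\in U$ has a state. There are $N<u_*$, $\delta>0$ and $C$, independent of $\beta\in U$, such that every state satisfies
\[
0\le u\le N,\qquad \|u\|_{H^1}+\|\varphi\|_{H^1}+\|\varphi\|_{C^\delta(\overline\Omega)}\le C .
\]
\end{theorem}

\subsection{The $L^\infty$ estimate}

Put $a(v):=\sigma(F^{-1}(v))$ for $v\ge0$. Then
\begin{equation}\label{a}
F^{-1}(v)=\int_0^va,\qquad \kappa(v):=-\frac{a'(v)}{a(v)}=-\sigma'(F^{-1}(v))\in[0,\mu].
\end{equation}

\begin{lemma}\label{Linfty}
Let $\sigma$ be as in assumption 2, except that it need only be Lipschitz rather than $C^1$. Then every state satisfies $0\le u<u_*$ and $F(u)\le F(m)+C_0$. The constant $C_0$ depends only on $\Omega,\Gamma_D,\lambda,\mu$ and an upper bound for $K$.
\end{lemma}

\begin{proof}
Testing \eqref{heat} with $\min\{(-u)_+,1\}$ and using \eqref{PF} gives $u\ge0$. Testing \eqref{charge} with $(\varphi-\max\varphi_0)_+$ and $(\min\varphi_0-\varphi)_+$ shows that $\sigma(u)\nabla\varphi=0$ wherever $\varphi$ lies outside the range of $\varphi_0$. Truncating $\varphi$ to this range therefore gives a state with the same $u$. So we may assume that $w:=\varphi-\varphi_0$ satisfies $|w|\le V:=\operatorname{osc}\varphi_0\le C(\Omega)K$.

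Set $F=\infty$ on $[u_*,\infty)$ and consider Chen's function $\Psi:=F(u)+w^2$. For $F(m)\le k<n$ let
\[
\Psi_n:=\min\{\Psi,n\},\qquad g:=\int_k^{\max\{\Psi_n,k\}}\frac{dt}{a(t)} .
\]
Since $\min\{F,n\}$ is Lipschitz, we have $\Psi_n\in H^1\cap L^\infty$ and $g\in V_D\cap L^\infty$. Add \eqref{heat} with $\zeta=g$ to \eqref{charge} with $\chi=2wg$:
\begin{align*}
\int_\Omega(\nabla u+2w\sigma(u)\nabla\varphi)\cdot\nabla g+\int_{\Gamma_R}\beta(u-u_1)g
&=\int_\Omega\sigma(u)g\,(2\nabla\varphi\cdot\nabla\varphi_0-|\nabla\varphi|^2)\\
&\le K^2\int_\Omega\sigma(u)g .
\end{align*}
Let $\Lambda=e^{\mu V^2}$. By \eqref{a}, $\sigma(u)\le\Lambda a(\Psi_n)$ everywhere, so $\sigma(u)g\le\Lambda(\Psi_n-k)_+$. The first integrand vanishes outside $\{k<\Psi<n\}$. On that set $1\le\sigma(u)/a(\Psi_n)\le\Lambda$, and the integrand equals
\[
\frac{\sigma(u)}{a(\Psi_n)}(\nabla\Psi_n+2w\nabla\varphi_0)\cdot\nabla\Psi_n\ge\tfrac12|\nabla\Psi_n|^2-2\Lambda V^2K^2 .
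\]
On $\Gamma_R\cap\{\Psi_n>k\}$ we have $w=0$, hence $u-u_1\ge\int_k^{\Psi_n}a$. The Cauchy--Schwarz inequality gives $(u-u_1)g\ge(\Psi_n-k)^2$ there.

Write $S_k=\{x\in\Omega:\Psi_n>k\}$. By \eqref{PF},
\[
\|(\Psi_n-k)_+\|_{H^1}^2\le C\big(\|(\Psi_n-k)_+\|_2\,|S_k|^{1/2}+|S_k|\big),
\]
so the left side is at most $C|S_k|$. Choose $r>2$ with $H^1\subset L^r$. Then
\[
|S_l|\le C(l-k)^{-r}|S_k|^{r/2}\qquad\text{for }l>k\ge F(m).
\]
Since $r/2>1$, Stampacchia's iteration lemma \cite[Ch.~II, Lemma B.1]{KS} gives $|S_{F(m)+C_0}|=0$, where $C_0$ depends only on $C$, $r$ and $|\Omega|$. None of these depends on $n$, and we let $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{exist}}

Define $N$ by $F(N)=F(m)+C_0$ and let $\sigma_N(s)=\sigma(\min\{s,N\})\ge\sigma(N)>0$. We apply Schauder's theorem as in \cite{HRS}. Given $\bar u\in L^2(\Omega)$, solve \eqref{charge} for $\varphi$ with the coefficient $\sigma_N(\bar u)$. Then solve the linear problem \eqref{heat} for $u$, with right side \eqref{divform} and the same coefficient. The maximum principle, energy estimates and \eqref{PF} bound $\varphi$ in $H^1\cap L^\infty$ and $u$ in $H^1$, uniformly in $\bar u$ and $\beta$. If $\bar u_j\to\bar u$ in $L^2$, then
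\begin{equation}\label{cont}
\sigma(N)\|\nabla(\varphi_j-\varphi)\|_2\le\|(\sigma_N(\bar u_j)-\sigma_N(\bar u))\nabla\varphi\|_2\to0 .
\end{equation}
Hence $\bar u\mapsto u$ is continuous on $L^2$ with relatively compact range, and it has a fixed point. Lemma \ref{Linfty}, applied to $\sigma_N$, gives $u\le N$. The fixed point is therefore a state for $\sigma$.

By Lemma \ref{Linfty} applied to $\sigma$, every state has $0\le u\le N$. It is thus such a fixed point and obeys the $H^1$ bounds. Finally, $\varphi$ solves an equation with coefficient in $[\sigma(N),\sigma(0)]$, with Lipschitz Dirichlet data, on a domain satisfying a uniform exterior cone condition. The global De Giorgi--Nash estimate \cite[Theorem 8.29]{GT} gives the H\"older bound. \qed

\section{Further estimates}

The next two lemmas take the place of the $W^{1,r}$ estimates, $r>d$, used in \cite{HK}.

\begin{lemma}\label{compact}
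Let $\beta_j\in U$ converge weakly$^*$ to $\beta$, and let $(u_j,\varphi_j)$ be states for $\beta_j$. Along a subsequence, $u_j\to u$ weakly in $H^1$ and a.e., and $\varphi_j\to\varphi$ strongly in $H^1$, where $(u,\varphi)$ is a state for $\beta$.
\end{lemma}

\begin{proof}
By Theorem \ref{exist}, a subsequence of $u_j$ converges weakly in $H^1$, a.e., and strongly in $L^2(\Omega)$ and $L^2(\partial\Omega)$. By \eqref{cont}, $\varphi_j$ converges in $H^1$ to the solution of \eqref{charge}. Hence $\sigma(u_j)|\nabla\varphi_j|^2\to\sigma(u)|\nabla\varphi|^2$ in $L^1$, and we can pass to the limit in \eqref{heat}.
\end{proof}

\begin{lemma}\label{mult}
For each $\varepsilon>0$ there is $C_\varepsilon$ such that all states of all $\beta\in U$ satisfy
\begin{align}
\|\zeta\nabla\varphi\|_2&\le\varepsilon\|\nabla\zeta\|_2+C_\varepsilon\|\zeta\|_2&&\forall\,\zeta\in H^1(\Omega),\label{m1}\\
\|\chi\nabla u\|_2&\le2N\|\nabla\chi\|_2&&\forall\,\chi\in H_0^1(\Omega).\label{m2}
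\end{align}
If $K\le1$, then also $\|\zeta\nabla\varphi\|_2\le CK\|\zeta\|_{H^1}$, with $C$ independent of $\varphi_0$.
\end{lemma}

\begin{proof}
By density and Fatou's lemma we may take $\zeta\in C^1(\overline\Omega)$ and $\chi\in C_c^\infty(\Omega)$. For $\phi\in\varphi_0+C_c^\infty(\Omega)$, testing \eqref{charge} with $(\varphi-\phi)\zeta^2$ gives
\[
\sigma(N)\|\zeta\nabla\varphi\|_2\le\sigma(0)\big(\|\nabla\phi\|_\infty\|\zeta\|_2+2\|\varphi-\phi\|_\infty\|\nabla\zeta\|_2\big).
\]
The functions $\varphi-\varphi_0$ vanish on $\partial\Omega$ and are bounded in $C^\delta(\overline\Omega)$. So finitely many $\phi$ suffice to approximate all the potentials uniformly to a given accuracy, which proves \eqref{m1}. The choice $\phi=\varphi_0$ proves the last claim, since one $N$ serves for all $K\le1$. Testing \eqref{heat} with $(N-u)\chi^2\ge0$ gives $\int_\Omega\chi^2|\nabla u|^2\le2N\int_\Omega|\chi||\nabla u||\nabla\chi|$, and \eqref{m2} follows.
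\end{proof}

By \eqref{m1} and Rellich's theorem, the map $\zeta\mapsto\zeta\nabla\varphi$ is compact from $H^1$ to $L^2$. Its boundedness shows that \eqref{heat} extends to all $\zeta\in V_D$.

\section{Uniqueness of the steady state}

Let $\mathcal H=V_D\times H_0^1(\Omega)$. Let $(u,\varphi)$ and $(\tilde u,\tilde\varphi)$ be states for $\beta$ and $\tilde\beta$, and put $\varsigma=\int_0^1\sigma'(u+t(\tilde u-u))\,dt$. By Lemma \ref{mult}, the formula
\begin{equation}\label{L}
\begin{split}
\langle\tilde L(y,z),(\zeta,\chi)\rangle:={}&\int_\Omega\nabla y\cdot\nabla\zeta+\int_{\Gamma_R}\beta y\zeta+\int_\Omega\sigma(u)\nabla z\cdot\nabla\chi\\
&+\int_\Omega\varsigma y\nabla\tilde\varphi\cdot(\nabla\chi-\zeta\nabla\tilde\varphi)-\int_\Omega\sigma(u)\zeta(\nabla\varphi+\nabla\tilde\varphi)\cdot\nabla z
\end{split}
\end{equation}
defines a bounded operator $\tilde L:\mathcal H\to\mathcal H^*$. Subtracting the two weak formulations gives
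\begin{equation}\label{diff}
\langle\tilde L(\tilde u-u,\tilde\varphi-\varphi),(\zeta,\chi)\rangle=-\int_{\Gamma_R}(\tilde\beta-\beta)(\tilde u-u_1)\zeta .
\end{equation}
When the two states coincide we write $L$ for $\tilde L$. This is the linearization of \eqref{state} at $(u,\varphi)$.

\begin{theorem}\label{unique}
Let assumptions 1--4 hold. There is $K_0>0$, depending only on $\Omega,\Gamma_D,\lambda,\sigma,m$, with the following property. If either \eqref{S} holds or $K\le K_0$, then every $\beta\in U$ has exactly one state, and at this state $L:\mathcal H\to\mathcal H^*$ is an isomorphism.
\end{theorem}

The case of small $K$ is immediate. The first line of \eqref{L} is coercive by \eqref{PF}, and for $K\le1$ the second line has norm at most $CK$ by Lemma \ref{mult}. So $\tilde L$ and $L$ are coercive, and \eqref{diff} with $\tilde\beta=\beta$ gives uniqueness. In the rest of this section we assume \eqref{S}, and $K$ is arbitrary.

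\subsection{A monotonicity identity}

For $v\ge0$, $\kappa=\kappa(v)$ and $W,X,Z\in\R^d$, define
\begin{equation}\label{Q}
\begin{split}
Q&:=|W|^2+2v\,X\cdot(X-\kappa Z)+\kappa|Z|^2\\
&\phantom{:}=|W|^2+2v\Big|X-\frac\kappa2Z\Big|^2+\kappa\Big(1-\frac{\kappa v}2\Big)|Z|^2 .
\end{split}
\end{equation}
Condition \eqref{S} says that $\kappa v\le2$. All three terms in the second line are therefore nonnegative.

We represent a state by $Y=(\varphi,\psi)$, where $\psi=F(u)+\varphi^2/2$ is Diesselhorst's function \cite{Die}. Then $Y$ takes values in the convex set $\{\psi\ge\varphi^2/2\}$. On this set write $a[Y]=a(\psi-\varphi^2/2)$. For two of its points $Y,\tilde Y$, put
\[
\bar a=\int_0^1a[Y+t(\tilde Y-Y)]\,dt,\qquad (A,B)=\bar a\,(\tilde Y-Y).
\]
For $0\le\tau\le1$ define $t(\tau)$ and $Y^\tau=(\varphi^\tau,\psi^\tau)$ by
\[
\int_0^{t(\tau)}a[Y+t(\tilde Y-Y)]\,dt=\tau\bar a,\qquad Y^\tau=Y+t(\tau)(\tilde Y-Y).
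\]
Thus $Y^\tau$ runs from $Y$ to $\tilde Y$, and
\begin{equation}\label{path}
a[Y^\tau]\,\partial_\tau Y^\tau=(A,B).
\end{equation}
In particular $G:=\varphi^\tau B-\psi^\tau A$ is, like $A$ and $B$, independent of $\tau$.

Extend $a$ to a positive $C^1$ function on $\R$. Then $A,B,G,Y^\tau$ are $C^1$ functions of $(\tau,Y,\tilde Y)$, and by \eqref{path} so is $\partial_\tau Y^\tau$. Now substitute two states $Y(x),\tilde Y(x)$, which are bounded by Theorem \ref{exist}. All these quantities become elements of $H^1\cap L^\infty$. For a.e.\ $x$ the chain rule defines their gradients for all $\tau$ at once, and $\partial_\tau\nabla Y^\tau=\nabla\partial_\tau Y^\tau$.

In the next lemma and its proof we drop the superscript $\tau$ and write $v=\psi-\varphi^2/2$, $a=a(v)$. The three fluxes
\[
f_1=a\nabla\varphi,\qquad f_2=a\nabla\psi,\qquad f_3=\varphi f_2-\psi f_1
\]
are divergence free at $\tau=0$ and $\tau=1$, which motivates the following pairing.

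\begin{lemma}\label{identity}
Let $E:=f_2\cdot\nabla B-f_1\cdot\nabla G-f_3\cdot\nabla A$ and $\zeta:=B-\varphi A$. For a.e.\ $x$ and all $\tau$,
\begin{equation}\label{E}
E=a\nabla v\cdot\nabla\zeta-a|\nabla\varphi|^2\zeta+a\nabla\varphi\cdot\nabla(2vA).
\end{equation}
Moreover $\partial_\tau E=Q$, where
\[
W=\nabla B-\varphi\nabla A,\qquad X=\nabla A,\qquad Z=B\nabla\varphi-A\nabla\psi=\zeta\nabla\varphi-A\nabla v .
\]
\end{lemma}

\begin{proof}
We have $\nabla G=Z+\varphi\nabla B-\psi X$, so $\nabla G-\psi X=Z+\varphi W-2vX$. Therefore
\[
E=f_2\cdot W-f_1\cdot(Z+\varphi W-2vX)=a\nabla v\cdot W+a\nabla\varphi\cdot(2vX-Z).
\]
Inserting $W=\nabla\zeta+A\nabla\varphi$ and $Z=\zeta\nabla\varphi-A\nabla v$ gives \eqref{E}.

By \eqref{a} and \eqref{path}, $\partial_\tau a=-\kappa\zeta$ and $\nabla a=-\kappa a\nabla v$. Hence
\begin{align*}
\partial_\tau f_1&=-\kappa\zeta\nabla\varphi+a\nabla(A/a)=X-\kappa Z,\\
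\partial_\tau f_2&=-\kappa\zeta\nabla\psi+a\nabla(B/a)=\nabla B-\kappa\varphi Z=W+\varphi(X-\kappa Z),\\
\partial_\tau f_3&=-Z+\varphi\,\partial_\tau f_2-\psi\,\partial_\tau f_1 .
\end{align*}
Since $A,B,G$ do not depend on $\tau$,
\begin{align*}
\partial_\tau E&=\partial_\tau f_2\cdot W-\partial_\tau f_1\cdot(Z+\varphi W-2vX)+Z\cdot X\\
&=|W|^2+(X-\kappa Z)\cdot(2vX-Z)+Z\cdot X=Q .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of uniqueness in Theorem \ref{unique}]
Let both states belong to the same $\beta$. On $\partial\Omega$ we have $\tilde\varphi=\varphi$, so the traces satisfy
\[
A=0,\qquad \zeta=B=\int_{F(u)}^{F(\tilde u)}a=\tilde u-u .
\]
Thus $\zeta\in V_D\cap L^\infty$ and $2vA\in H_0^1$ for each $\tau$. At $\tau=0$ and $\tau=1$ the field $a\nabla v$ equals $\nabla u$ and $\nabla\tilde u$, respectively. Using \eqref{heat} and \eqref{charge} in \eqref{E}, we get
\[
\int_\Omega E|_{\tau=0}=-\int_{\Gamma_R}\beta(u-u_1)B,\qquad \int_\Omega E|_{\tau=1}=-\int_{\Gamma_R}\beta(\tilde u-u_1)B .
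\]
Subtracting and applying Lemma \ref{identity} gives
\[
\int_\Omega\int_0^1Q\,d\tau+\int_{\Gamma_R}\beta B^2=0 .
\]
By \eqref{Q} both terms vanish, and for a.e.\ $x$ we have $\nabla B=\varphi^\tau\nabla A$ for all $\tau$. Comparing $\tau=0$ with $\tau=1$ gives $(\tilde\varphi-\varphi)\nabla A=0$, that is, $\nabla(A^2)=0$. As $A$ has zero trace, $A=0$. Then $\nabla B=0$, and \eqref{PF} gives $B=0$. Hence $\tilde Y=Y$.
\end{proof}

\subsection{The linearized problem}

\begin{proof}[Proof of invertibility in Theorem \ref{unique}]
The first line of \eqref{L} is coercive. Each term of the second line contains the compact operator of multiplication by $\nabla\varphi$. So $L$ is Fredholm of index zero, and it suffices to show that it is injective.

For $(y,z)\in\mathcal H$ put $v=F(u)$, $\sigma=\sigma(u)$, $\kappa=-\sigma'(u)$ and
\[
A=\sigma z,\qquad W=\nabla y+A\nabla\varphi,\qquad X=\nabla A,\qquad Z=y\nabla\varphi-z\nabla u .
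\]
By Lemma \ref{mult}, the functions $A,vA\in H_0^1$ and $W,X,Z\in L^2$ depend continuously on $(y,z)$. We claim that
\begin{equation}\label{linid}
\langle L(y,z),(y,2vA)\rangle=\int_\Omega Q+\int_{\Gamma_R}\beta y^2 .
\end{equation}
By truncation it suffices to check this for bounded $y,z$. We have $\sigma\nabla z-\kappa y\nabla\varphi=X-\kappa Z$ and $\nabla(vA)=vX+z\nabla u$. So the volume integrand on the left is
\[
|\nabla y|^2+\kappa y^2|\nabla\varphi|^2-2\sigma y\nabla\varphi\cdot\nabla z+2vX\cdot(X-\kappa Z)+2z\nabla u\cdot(\sigma\nabla z-\kappa y\nabla\varphi).
\]
Add to it
\[
2\sigma\nabla\varphi\cdot\nabla(yz)\qquad\text{and}\qquad\sigma^2z^2|\nabla\varphi|^2-\nabla u\cdot\nabla(\sigma z^2).
\]
These have integral zero, by \eqref{charge} with $\chi=yz$ and by \eqref{heat} with $\zeta=\sigma z^2$. The sum is $|W|^2+2vX\cdot(X-\kappa Z)+\kappa|Z|^2$, which proves \eqref{linid}.

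Now let $L(y,z)=0$. If $u\equiv0$, then $\nabla\varphi=0$ by \eqref{heat}, so $L$ is coercive and $(y,z)=0$. Otherwise the nonnegative superharmonic function $u$ is positive a.e., and so is $v$. Then \eqref{linid} and \eqref{Q} give
\[
\nabla y=-A\nabla\varphi,\qquad\nabla A=\frac\kappa2\Big(y\nabla\varphi-\frac A\sigma\nabla u\Big),\qquad\lambda y=0\ \text{ on }\Gamma_R .
\]
Thus $w=(y^2+A^2)^{1/2}\in V_D$ satisfies $|\nabla w|\le C(|\nabla u|+|\nabla\varphi|)w$, and $\lambda w=0$ on $\Gamma_R$. By \eqref{PF}, the functions $\log(1+w/\varepsilon)$ remain bounded in $L^2$ as $\varepsilon\downarrow0$. This forces $w=0$, so $y=z=0$.
\end{proof}

\section{Existence of an optimal control}

\begin{theorem}\label{oc}
Under assumptions 1--4, problem \eqref{OC} has a solution.
\end{theorem}

\begin{proof}
By Theorem \ref{exist} there are admissible triples, and $J\ge0$ on them. Take a minimizing sequence $(\beta_j,u_j,\varphi_j)$ with $\beta_j\to\beta^*\in U$ weakly$^*$. Lemma \ref{compact} gives a state $(u^*,\varphi^*)$ for $\beta^*$ with $\int_\Omega u_j\to\int_\Omega u^*$ along a subsequence. The norm of $L^2(\Gamma_R)$ is weakly lower semicontinuous, so the limit triple is a minimizer.
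\end{proof}

\section{Derivation of the optimality system}

Under the hypotheses of Theorem \ref{unique} we denote the state of $\beta$ by $(u(\beta),\varphi(\beta))$.

\begin{theorem}[Sensitivities]\label{sens}
Let assumptions 1--4 hold, together with either \eqref{S} or $K\le K_0$. If $\beta$ and $\beta+\ell$ belong to $U$, then as $\varepsilon\downarrow0$
\[
\frac{u(\beta+\varepsilon\ell)-u(\beta)}\varepsilon\to y,\qquad\frac{\varphi(\beta+\varepsilon\ell)-\varphi(\beta)}\varepsilon\to z\qquad\text{strongly in }H^1(\Omega).
\]
Here $(y,z)\in\mathcal H$ is the unique solution of
\begin{equation}\label{senseq}
\langle L(y,z),(\zeta,\chi)\rangle=-\int_{\Gamma_R}\ell\,(u(\beta)-u_1)\zeta\qquad\forall\,(\zeta,\chi)\in\mathcal H .
\end{equation}
\end{theorem}

\begin{proof}
Let $(u,\varphi)$ and $(u_\varepsilon,\varphi_\varepsilon)$ be the states of $\beta$ and $\beta+\varepsilon\ell$. Let $L_\varepsilon$ and $\varsigma_\varepsilon$ be the corresponding $\tilde L$ and $\varsigma$. By Lemma \ref{compact} and uniqueness, $u_\varepsilon\to u$ weakly and $\varphi_\varepsilon\to\varphi$ strongly in $H^1$. Hence
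\[
g_\varepsilon:=|\nabla\varphi_\varepsilon-\nabla\varphi|+|\varsigma_\varepsilon\nabla\varphi_\varepsilon-\sigma'(u)\nabla\varphi|\to0\quad\text{in }L^2 .
\]

We claim that multiplication by $g_\varepsilon$ tends to zero in operator norm from $H^1$ to $L^2$. Let $\varepsilon_j\to0$ and $\|\zeta_j\|_{H^1}\le1$. Passing to a subsequence, assume that $\zeta_j\to\zeta$ weakly in $H^1$ and strongly in $L^2$. Since $g_\varepsilon\le(1+\mu)(|\nabla\varphi_\varepsilon|+|\nabla\varphi|)$, the functions $g_{\varepsilon_j}$ obey inequalities of the form \eqref{m1} uniformly in $j$. Hence $\|g_{\varepsilon_j}(\zeta_j-\zeta)\|_2\to0$. Also $\|g_{\varepsilon_j}\zeta\|_2\to0$: this is clear for bounded $\zeta$, and follows in general by density and the same uniform bound. The claim is proved.

By \eqref{L} it follows that $\|L_\varepsilon-L\|\to0$. Theorem \ref{unique} then gives $L_\varepsilon^{-1}\to L^{-1}$ in norm. By \eqref{diff}, the pair of difference quotients is the image under $L_\varepsilon^{-1}$ of the functional $(\zeta,\chi)\mapsto-\int_{\Gamma_R}\ell(u_\varepsilon-u_1)\zeta$. This functional converges in $\mathcal H^*$ to the right side of \eqref{senseq}, because $u_\varepsilon\to u$ in $L^2(\partial\Omega)$.
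\end{proof}

The adjoint system has the same form as in \cite{HK}:
\begin{equation}\label{adjoint}
\begin{gathered}
\Delta p+\sigma'(u)|\nabla\varphi|^2p-\sigma'(u)\nabla\varphi\cdot\nabla q=1\quad\text{in }\Omega,\\
\nabla\cdot\big(\sigma(u)\nabla q-2p\,\sigma(u)\nabla\varphi\big)=0\quad\text{in }\Omega,\\
\partial_\nu p+\beta p=0\ \text{ on }\Gamma_R,\qquad p=0\ \text{ on }\Gamma_D,\qquad q=0\ \text{ on }\partial\Omega .
\end{gathered}
\end{equation}
Its weak form asks for $(p,q)\in\mathcal H$ with $\langle L(y,z),(p,q)\rangle=-\int_\Omega y$ for all $(y,z)\in\mathcal H$.

\begin{theorem}\label{main}
Let assumptions 1--4 hold. Suppose either that $\sigma$ satisfies \eqref{S}, with $\varphi_0$ of any size, or that $K\le K_0$. Then an optimal control exists. For every optimal control $\beta^*$, with state $(u,\varphi)$, system \eqref{adjoint} with $\beta=\beta^*$ has a unique weak solution, and
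\begin{equation}\label{char}
\beta^*=\min\Big\{\max\Big\{-\frac{(u-u_1)p}2,\lambda\Big\},\mathcal M\Big\}\quad\text{a.e.\ on }\Gamma_R .
\end{equation}
In particular, the optimality system \eqref{state}, \eqref{adjoint}, \eqref{char} is solvable.
\end{theorem}

\begin{proof}
An optimal control exists by Theorem \ref{oc}. Since $L$ is an isomorphism, so is its transpose, and $(p,q)$ exists and is unique. Let $\beta\in U$ and $\ell=\beta-\beta^*$, and let $(y,z)$ be the sensitivities at $\beta^*$. Taking $(\zeta,\chi)=(p,q)$ in \eqref{senseq} gives $\int_\Omega y=\int_{\Gamma_R}\ell(u-u_1)p$. By optimality and Theorem \ref{sens},
\[
0\le\int_\Omega y+2\int_{\Gamma_R}\beta^*\ell=\int_{\Gamma_R}\big(2\beta^*+(u-u_1)p\big)(\beta-\beta^*).
\]
So $\beta^*$ is the $L^2(\Gamma_R)$ projection of $-(u-u_1)p/2$ onto $U$, which is \eqref{char}.
\end{proof}

\section{Sharpness of the condition on the conductivity}

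\begin{theorem}\label{sharp}
Let $\sigma$ satisfy assumption 2 with $u_*<\infty$, and suppose that
\[
\liminf_{s\uparrow u_*}|\sigma'(s)|F(s)>2 .
\]
For every $d\ge2$ there are a bounded smooth domain in $\R^d$ with boundary components $\Gamma_1,\Gamma_2,\Gamma_3$, and constants $V>0$ and $\beta_1\ge0$, for which \eqref{state} has at least two weak solutions with the data
\begin{gather*}
\Gamma_D=\Gamma_2,\qquad u_0=u_1=0,\qquad \varphi_0=V\text{ on }\Gamma_2,\qquad\varphi_0=0\text{ on }\Gamma_1\cup\Gamma_3,\\
\beta=\beta_1\text{ on }\Gamma_1,\qquad\beta=0\text{ on }\Gamma_3 .
\end{gather*}
\end{theorem}

The domains will approximate a junction of three wires. Take $V=2\sqrt T$ with $T$ large. In this section $\varphi$ and $\psi$ denote the rescaled functions $\varphi/\sqrt T$ and $(F(u)+\varphi^2/2)/T$. We put $v=\psi-\varphi^2/2$ and $a_T(v)=Ta(Tv)$, so that $u=\int_0^va_T$.

We will use two properties of $a_T$. First, the hypothesis gives $\gamma>2$ with $-va'(v)/a(v)\ge\gamma$ for large $v$. So for each fixed $h>0$ and all large $T$,
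\begin{equation}\label{double}
a_T(2h)\le2^{-\gamma}a_T(h).
\end{equation}
Second, fix $c,C,x_0>0$. If $1\le k\le3$ and a function $f$ satisfies $f(x)\ge cx$ and $|f(x)-kx|\le Cx^2$ on $[0,x_0]$, then
\begin{equation}\label{layer}
\int_0^{x_0}a_T(f(x))\,dx=\frac{u_*}k+o(1)\qquad\text{as }T\to\infty,
\end{equation}
uniformly in $f$ and $k$. To see this, substitute $x=\xi/T$ and apply dominated convergence along arbitrary sequences $f_T$ and $k_T\to k$. The majorant is $a(c\xi)$, and $\int_0^\infty a=u_*$.

\subsection{A junction of three wires}

Join three intervals $[0,\ell_i]$, the \emph{legs}, at $t=0$. Let $\ell_1=1$ and $\ell_2=2$. A \emph{network solution} with parameter $b\ge0$ is a pair of continuous functions $0\le\varphi\le\psi\le2$, of class $C^1$ on each leg, with the following properties.
\begin{itemize}
\item The fluxes $a_T(v)\varphi'$ and $a_T(v)\psi'$ are constant on each leg, and each of them sums to zero over the three legs.
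\item At the end of leg 2, $\varphi=\psi=2$. At the ends of legs 1 and 3, $\varphi=0$.
\item On leg 3, $\psi'=0$. On leg 1, $a_T(v)\psi'=-b\theta$, where $\theta=\int_0^{\psi_1}a_T$ and $\psi_1$ is the value of $\psi$ at the end of that leg.
\end{itemize}
We denote the values of $\varphi$ and $\psi$ at the junction by $\phi$ and $h$.

\begin{lemma}\label{network}
There are $0<h_1<h_2<1$, $T>0$ and $\ell_3>0$ such that:
\begin{enumerate}
\item[(i)] every network solution with $b=2$ has $h<h_1$;
\item[(ii)] if network solutions with parameters $b_1$ and $b_2$ have $h=h_1$ and $h=h_2$, respectively, then $b_1<b_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\gamma>2$, we can fix $h_2>0$ so small that $h_1:=h_2/2-h_2^2/4$ satisfies
\begin{equation}\label{gap}
\frac{2^{-\gamma}h_2^2}{1-2^{-\gamma}h_2^2}<\frac{h_1^2}{1+h_1}.
\end{equation}
Put $\ell_3=2a_T(h_1)/u_*$. Below, $o(1)$ refers to $T\to\infty$ and is uniform over the solutions considered.

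Let $I=b\theta$, so that $a_T(v)\psi'=I$ on leg 2. If $h=2$, then $I=0$ and $\psi\equiv2$, whence $b=0$. Suppose that $h_1\le h<2$. Then $I>0$, and on each of the legs 1 and 2 the function $\psi$ is strictly monotone and $\varphi$ is an affine function of $\psi$. Integrating along these legs gives
\begin{equation}\label{legs}
I=\int_{\psi_1}^ha_T(v)\,d\psi,\qquad2I=\int_h^2a_T(v)\,d\psi .
\end{equation}
Since $\psi-\psi^2/2\le v\le\psi$ and $a_T$ is nonincreasing, \eqref{layer} yields
\[
I+\theta\ge\int_0^{h_1}a_T=u_*+o(1),\qquad2I\le\int_{h_1}^2a_T(r-r^2/2)\,dr=u_*+o(1).
\]
For $b=2$ we would have $I+\theta=3I/2\le3u_*/4+o(1)$, which is impossible for large $T$. This proves (i).

Now let $h\in\{h_1,h_2\}$. Then also $I+\theta\le\int_0^ha_T(r-r^2/2)\,dr$, so $I+\theta=u_*+o(1)$. Put $\eta=2(h-\phi)/(2-h)\in[0,2]$. On leg 2, in terms of $x=2-\psi\in[0,2-h]$,
\[
\varphi=2-(1+\eta/2)x,\qquad v=(1+\eta)x-\tfrac12(1+\eta/2)^2x^2,
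\]
and $v\ge\psi-\psi^2/2\ge h_1x/2$. From \eqref{legs} and \eqref{layer} we get
\begin{equation}\label{b}
I=\frac{u_*}{2(1+\eta)}+o(1),\qquad b=\frac I\theta=\frac1{1+2\eta}+o(1).
\end{equation}
In particular $\theta\le5u_*/6+o(1)$, which forces $\psi_1=o(1)$.

The values of $a_T(v)\varphi'$ on legs 1, 2 and 3 are
\[
-\frac{I\phi}{h-\psi_1},\qquad\Big(1+\frac\eta2\Big)I,\qquad-\frac1{\ell_3}\int_0^\phi a_T(h-r^2/2)\,dr .
\]
Their sum is zero, and $1+\eta/2-\phi/h=\eta/h$. By \eqref{b} and the choice of $\ell_3$,
\[
\frac\eta{1+\eta}=h\int_0^\phi\frac{a_T(h-r^2/2)}{a_T(h_1)}\,dr+o(1).
\]
If $h=h_2$, then $h-r^2/2\ge2h_1$, and by \eqref{double} the right side is at most $2^{-\gamma}h_2^2+o(1)$. So $\eta$ is at most the left side of \eqref{gap}, up to $o(1)$. If $h=h_1$, the integrand is at least $1$ and $\phi\ge h_1-\eta$, whence $\eta\ge h_1(h_1-\eta)+o(1)$. So $\eta$ is at least the right side of \eqref{gap}, up to $o(1)$. For large $T$, assertion (ii) now follows from \eqref{b}.
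\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

Fix $h_1,h_2,T,\ell_3$ as in Lemma \ref{network}. Let $P_1=(-3/2,0)$ and $P_3=(3/2,0)$, and for integers $n\ge0$ set
\[
D_n=\{x\in\R^2:\ |x-P_1|>e^{-n\ell_1},\ \ |x|<3e^{n\ell_2},\ \ |x-P_3|>e^{-n\ell_3}\}.
\]
Let $n\ge2$. For $d=2$ take $\Omega_n=D_n$. For $d\ge3$ take the solid of revolution
\[
\Omega_n=\{(x_1,x')\in\R\times\R^{d-1}:(x_1,|x'|-R_n)\in D_n\},\qquad R_n=3ne^{n\ell_2}.
\]
The three circles, in the order listed, generate $\Gamma_1,\Gamma_2,\Gamma_3$. For $b\in[0,2]$ put $\beta_1=be^{n}/n$.

Suppose, for a contradiction, that the state is unique for every $n\ge2$ and $b\in[0,2]$. By Lemma \ref{compact} it then depends continuously on $b$ in $L^2$. For $d\ge3$ it is also invariant under rotations of $x'$, so in all cases we may regard it as a function on $D_n$. The mean $\bar\psi_n(b)$ of $\psi$ over $D_0$ is thus continuous in $b$.

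Since $\varphi=0$ on $\Gamma_R$, we may add to \eqref{heat} equation \eqref{charge} with $\chi$ equal to $\zeta$ times the potential. After rescaling, the weak formulation becomes
\begin{equation}\label{planar}
\int_{D_n}\omega_na_T(v)\nabla\varphi\cdot\nabla\chi=0,\qquad\int_{D_n}\omega_na_T(v)\nabla\psi\cdot\nabla\zeta+\int_{\Gamma_1}\omega_n\beta_1u\zeta=0 .
\end{equation}
Here the $\Gamma_i$ stand for the circles, $\chi$ vanishes on $\partial D_n$, and $\zeta$ vanishes on $\Gamma_2$. The weight $\omega_n=(1+x_2/R_n)^{d-2}$ tends to $1$ uniformly.

Testing with $\zeta=(\psi-2)_+$ gives $\psi\le2$. The maximum principle for $\varphi$ and for $\psi-\varphi$ gives $0\le\varphi\le\psi$. So $a_T(v)$ lies in $[a_T(2),a_T(0)]$ for all $n$. For $b=0$ we have $\psi\equiv2$, so $\bar\psi_n(0)=2$.

The set $D_n\setminus D_0$ consists of three annuli. On the $i$th annulus use the polar angle $\vartheta$ and the variable $t\in[0,\ell_i]$, where $t=-n^{-1}\log|x-P_i|$ for $i=1,3$ and $t=n^{-1}\log(|x|/3)$ for $i=2$. In these coordinates
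\[
n\,\nabla f\cdot\nabla g\,dx=(f_tg_t+n^2f_\vartheta g_\vartheta)\,dt\,d\vartheta,\qquad n\beta_1\,ds=b\,d\vartheta\ \text{ on }\Gamma_1 .
\]
Let $\xi$ equal $t$ on the second annulus and $0$ elsewhere. Test \eqref{planar} with $\chi=\varphi-\xi$ and $\zeta=\psi-\xi$. The boundary term is nonnegative, and we obtain
\[
n\int_{D_n}(|\nabla\varphi|^2+|\nabla\psi|^2)\le Cn\int_{D_n}|\nabla\xi|^2\le C,
\]
uniformly in $n$ and $b$.

Now let $n\to\infty$ and $b_n\to b$. By this bound, a subsequence of $(\varphi,\psi)$ converges in $H^1(D_0)$ to a constant pair $(\phi,h)$. On each cylinder $(0,\ell_i)\times S^1$ it converges weakly in $H^1$ and a.e.\ to a pair independent of $\vartheta$. The traces converge in $L^2$, so the limits equal $(\phi,h)$ at $t=0$ and keep the Dirichlet values at $t=\ell_i$. Multiply \eqref{planar} by $n/2\pi$, and use Lipschitz test functions that are constant on $D_0$ and depend only on $t$ in each annulus. In the limit,
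\[
\sum_{i=1}^3\int_0^{\ell_i}a_T(v)\varphi'\chi'\,dt=0,\qquad\sum_{i=1}^3\int_0^{\ell_i}a_T(v)\psi'\zeta'\,dt+b\theta\zeta_1=0,
\]
where $\zeta_1$ is the value of $\zeta$ at the end of leg 1. These are the flux conditions of the network. So the limit is a network solution with parameter $b$, and $\bar\psi_n(b_n)\to h$ along the subsequence.

By Lemma \ref{network}(i), it follows that $\bar\psi_n(2)<h_1$ for all large $n$. Since $\bar\psi_n(0)=2$, continuity gives $0<b_n'<b_n''<2$ with $\bar\psi_n(b_n')=h_2$ and $\bar\psi_n(b_n'')=h_1$. Passing to the limit along a subsequence, we obtain network solutions with junction values $h_2$ and $h_1$ whose parameters satisfy $b_2\le b_1$. This contradicts Lemma \ref{network}(ii). States exist by Theorem \ref{exist}, so for some $n$ and $b$ there are at least two. \qed

\begin{corollary}
Let $d\ge2$ and $\sigma(s)=(u_*-s)_+^\alpha$ for $s\ge0$, where $0<u_*<\infty$ and $\alpha\ge1$. The state is unique for all domains, data and controls allowed by assumptions 1--4 if and only if $\alpha\ge2$. In that case the conclusions of Theorems \ref{sens} and \ref{main} hold at every voltage.
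\end{corollary}

\begin{proof}
For $\alpha>1$,
\[
|\sigma'(s)|F(s)=\frac\alpha{\alpha-1}\Big(1-(1-s/u_*)^{\alpha-1}\Big),
\]
which increases to $\alpha/(\alpha-1)$. For $\alpha=1$ the same product tends to infinity. So \eqref{S} holds when $\alpha\ge2$, and Theorem \ref{sharp} applies when $1\le\alpha<2$.
\end{proof}

For $1<\alpha<2$ and $d>2$, these examples of nonuniqueness satisfy every hypothesis of \cite{HK} except the smallness of $\varphi_0$.

\begin{thebibliography}{99}

\bibitem{Chen} X.~Chen, Existence and regularity of solutions of a nonlinear nonuniformly elliptic system arising from a thermistor problem, J. Partial Differential Equations 7 (1994), 19--34.

\bibitem{CF} X.~Chen and A.~Friedman, The thermistor problem for conductivity which vanishes at large temperature, Quart. Appl. Math. 51 (1993), 101--115.

\bibitem{Ci89} G.~Cimatti, Remark on existence and uniqueness for the thermistor problem under mixed boundary conditions, Quart. Appl. Math. 47 (1989), 117--121.

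\bibitem{Ci11} G.~Cimatti, Remark on the number of solutions in the thermistor problem, Le Matematiche 66 (2011), no.~2, 49--60.

\bibitem{Ci13} G.~Cimatti, On the dimension of the kernel of the linearized thermistor operator, Electron. J. Differential Equations 2013, no.~38, 1--14.

\bibitem{Ci16} G.~Cimatti, The thermistor problem with Robin boundary condition, Rend. Sem. Mat. Univ. Padova 135 (2016), 175--193.

\bibitem{Die} H.~Diesselhorst, \"Uber das Problem eines elektrisch erw\"armten Leiters, Ann. Phys. 1 (1900), 312--325.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

\bibitem{Har} P.~Hartman, On homotopic harmonic maps, Canad. J. Math. 19 (1967), 673--687.

\bibitem{HRS} S.~D.~Howison, J.~F.~Rodrigues and M.~Shillor, Stationary solutions to the thermistor problem, J. Math. Anal. Appl. 174 (1993), 573--588.

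\bibitem{HK} V.~Hrynkiv and S.~Koshkin, Optimal control of a thermistor problem with vanishing conductivity, arXiv:1902.01505 (2019).

\bibitem{HLP} V.~Hrynkiv, S.~Lenhart and V.~Protopopescu, Optimal control of a convective boundary condition in a thermistor problem, SIAM J. Control Optim. 47 (2008), 20--39.

\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, 1980.

\bibitem{LS} H.-C.~Lee and T.~Shilkin, Analysis of optimal control problems for the two-dimensional thermistor system, SIAM J. Control Optim. 44 (2005), 268--282.

\bibitem{MMR} H.~Meinlschmidt, C.~Meyer and J.~Rehberg, Optimal control of the thermistor problem in three spatial dimensions, arXiv:1603.04305 (2016).

\end{thebibliography}

\end{document}
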